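# Tally: Byzantine-resilient Distributed Training with Logarithmic Server Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

DRACO recovers the exact sum of a batch of gradients despite $s$ adversarial compute nodes, by computing every gradient $2s+1$ times. An unprotected parameter server (PS) adds each message to a single gradient-sized buffer and then forgets it. We ask how many buffers a protected PS needs when it decodes deterministically and messages arrive in arbitrary order. On large clusters, streaming versions of the known decoders use $2s+1$. We present Tally, a decoder for DRACO's repetition code that uses $\log_2(4s+2)$ and changes nothing at the compute nodes. We prove that, at this redundancy and on clusters that are large relative to the load of a node, no allocation or encoding can use fewer than $\lfloor\log_2(4s+2)\rfloor$. For DRACO's cyclic allocation the optimum is exactly $2s+1$. Its two codes, which share the same optimal redundancy, therefore differ exponentially in memory. We also show that redundancy $r>2s$ gives optimal memory $\Theta\big(1+\log\frac{r}{r-2s}\big)$, and that coordinate-wise real arithmetic cannot improve on the known decoders.

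## 1 Introduction

In distributed training, $P$ compute nodes send gradient updates to a parameter server. One update is as large as the model, so it matters that the PS does not have to keep them: a running sum is enough. The same fact lets network switches with very little memory perform the aggregation [SCH+21].

Protection against adversarial nodes appears to conflict with this. In DRACO, due to Chen, Wang, Charles and Papailiopoulos [CWCP18], each gradient is evaluated by $r=2s+1$ nodes, and the PS recovers the exact sum whatever $s$ of the nodes send. This redundancy is optimal. It is attained by a *repetition code*, in which $P/r$ groups of $r$ nodes send identical partial sums, and by a *cyclic code*. Both decoders are described as functions of all $P$ messages.

There are two direct ways to store less. For the repetition code, the PS can run one Boyer–Moore majority vote [BM91] per group, using $P/r$ buffers. For either code, it can accumulate $2s+1$ linear combinations of the messages. When $P\ge r^2$, the better of these multiplies the memory of the PS by the same factor $2s+1$ as the work of the nodes. This raises our question: *must the server pay for redundancy too, and how much?*

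We show that it must, but only logarithmically. Write the messages of the repetition code in binary, and count the ones in each bit position over all nodes, ignoring the groups. Without adversaries, every count is a multiple of $2s+1$. An adversary may change a message by a huge amount, but it changes each count by at most one. Rounding the counts therefore undoes the attack. We call the resulting decoder Tally. Figure 1 gives an example.

| | fours | twos | ones |
|---|:-:|:-:|:-:|
| Three nodes send $3$ | 0, 0, 0 | 1, 1, 1 | 1, 1, 1 |
| Two nodes send $6$ | 1, 1 | 1, 1 | 0, 0 |
| An adversary sends $5$ in place of $6$ | 1 | 0 | 1 |
| Count | 3 | 5 | 4 |
| Count divided by $3$, rounded | **1** | **2** | **1** |

*Figure 1: Two groups of three nodes hold the partial sums $3$ and $6$. The last row gives $1\cdot4+2\cdot2+1\cdot1=9$. The PS never compares two messages or decodes a single group.*

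Stored modulo $2s+1$, together with one running sum, the counts occupy $\log_2(4s+2)$ buffers. Our lower bound matches this up to rounding, for arbitrary allocations of bounded load and arbitrary nonlinear encoders.

Three further results show what the saving depends on. It depends on the allocation: the cyclic allocation needs $2s+1$ buffers under every encoding. It depends on the redundancy: any constant factor more than $2s$ brings the memory down to a constant. Finally, it depends on digits: a PS that treats each coordinate as a real number cannot beat the two direct methods above.

**Related Work.** DRACO builds on gradient codes for stragglers [TLDK17, RTTD18]. Later work trades redundancy for shorter messages [YA18, CCW+21], combines it with robust aggregation [RWCP19], or lowers it through interaction and gradient evaluations at the PS [HMYB25, WHM26]. To our knowledge, the memory needed for exact recovery has not been studied. The closest earlier bounds are the two direct methods. The Boyer–Moore vote is used in [CWCP18], and the $2s+1$ accumulators are implicit in Reed–Solomon gradient codes [HASH18, CWCP18], which [WHM26] presents for general allocations.

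Counting bit positions is an old idea. Cormode and Muthukrishnan [CM05] use it to find the majority item of a stream, and a folklore puzzle uses counts modulo three to find the one item that does not occur three times. Votes on single bits also appear in signSGD and its coded version [BZAA19, SHCM20], which recover signs. We use one set of counts to obtain the sum of many majorities without finding any of them.

Low-space error correction has been studied for a single sender whose symbols arrive in a fixed order [GZ25, GGS24]. In our setting, each sender sees only part of the input and the order is arbitrary. Our main lower bound combines the indistinguishability argument of [CWCP18] with the geometrically growing weights familiar from augmented indexing reductions [KNW10]. The bound for real arithmetic borrows the idea of the paging adversary [ST85], which always requests an item that is not in memory.

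## 2 Preliminaries

**Notation.** We write $[P]=\{1,\dots,P\}$. Gradients have $d$ coordinates, each a $b$-bit fixed-point word. Thus they lie in $\Sigma=\mathbb Z_q^d$, where $q=2^b$. If the words are long enough to avoid overflow, a sum in $\Sigma$ is the true integer sum. We identify a word $w$ with an integer in $\{0,\dots,q-1\}$ and write $w=\sum_{t=0}^{b-1}2^t\,\mathrm{bit}_t(w)$. A *buffer* is $bd$ bits, the size of one gradient.

**Distributed Training.** As in [CWCP18], we consider one iteration with $P$ nodes and $P$ gradients $\mathbf G=(\mathbf g_1,\dots,\mathbf g_P)$. The PS must compute $\sum_k\mathbf g_k$. An *allocation* specifies the set $N(k)$ of nodes that hold gradient $k$. Node $j$ should send $\mathbf z_j(\mathbf G)\in\Sigma$, where the *encoder* $\mathbf z_j$ is any function of the gradients that node $j$ holds. Several of our lower bounds also allow *long messages*, meaning that $\mathbf z_j$ may take values in any set.

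An allocation has *type* $(r,L)$ if each gradient is held by exactly $r$ nodes and each node holds at most $L$ gradients. We call $r$ the redundancy and $L$ the load. Two allocations are of special interest.

* The *repetition allocation* forms $n=\lfloor P/r\rfloor$ groups of $r$ nodes and ignores any remaining nodes. It splits the gradients into $n$ nearly equal blocks, one per group. Its load is $r$ if $r$ divides $P$, and at most $2r$ in general. In the *repetition code*, each node sends the sum of its block.
* The *cyclic allocation* gives node $j$ the gradients $j,\dots,j+r-1$, modulo $P$. Its load is $r$.

**Adversarial Compute Node Model.** Fix $s\ge1$. The PS receives one message $\mathbf y_j$ from each node $j$, and $\mathbf y_j=\mathbf z_j(\mathbf G)$ for all but at most $s$ nodes. The other messages are arbitrary, and so is the order of arrival.

Exact recovery requires $|N(k)|\ge2s+1$ for every $k$ [CWCP18]. A scheme with the optimal average redundancy therefore has type $(2s+1,L)$ for some $L$.

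## 3 Tally: Exact Recovery in Logarithmic Memory

This section states our results. All proofs are in the appendix.

**Definition 1.** A *one-pass decoder* has a finite set $\mathcal S$ of states and a fixed initial state. When a message arrives, the new state is a function of the old state, the message, and the ordered list of senders so far. The output is a function of the final state and this list. The decoder *tolerates $s$ adversaries* if it outputs $\sum_k\mathbf g_k$ for every $\mathbf G$, every attack by at most $s$ nodes, and every order.

**Definition 2.** The *memory* of a one-pass decoder is $\mu=\dfrac{\log_2|\mathcal S|}{bd}$ buffers.

We count only what is kept between messages. Plain summation has $\mu=1$, and no correct decoder has less, since its output can be any element of $\Sigma$. Our constructions use at most the identity of the current sender, and not the whole list.

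**Remark 1.** Definition 1 requires correctness against every attack, as does Definition 2 of [CWCP18]. This matters. Suppose the PS has coins that are hidden from the adversary, and may fail with small probability. Then it can decode the repetition code with one buffer and short fingerprints: it adds a message when its fingerprint occurs for the $(s+1)$st time in its group. The arbitrary order also matters, since a PS that can make the groups report one after another needs about two buffers.

**Memory Bound.** We begin with a limit that applies to all allocations and encoders.

**Theorem 1.** *Let $r=2s+1$. Suppose that a one-pass decoder tolerates $s$ adversaries for some allocation of type $(r,L)$ and some encoders, possibly with long messages.*

1. *If $P\ge rL\log_2r$, then $\mu\ge\lfloor\log_2(4s+2)\rfloor$.*
2. *If $P\ge2L\log_2r$, then $\mu\ge\lfloor\log_2(4s+2)\rfloor-1$.*
3. *For the repetition allocation with $n$ groups, $\mu\ge\min\{n,\lfloor\log_2(4s+2)\rfloor\}$.*

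Some restriction on the load is necessary. If $2s+1$ nodes each compute the whole sum, a single majority vote suffices.

To see the idea, let the PS hear first from $1,2,4,8,\dots$ nodes of different groups. Each of these sets outnumbers all smaller ones together. The adversary can therefore make any one of them cast the deciding votes, while placing the smaller ones in doubt. The PS cannot know which set will be decisive, so it must remember a full vector for each.

**Fractional Repetition Code.** We now match this bound. Algorithm 1 describes Tally on one coordinate, with an odd parameter $\ell$. The counts of Figure 1 serve only to measure the damage done by the adversaries, so they are kept modulo $\ell$. The lowest count is not stored, because the running sum and the other counts determine it.

> **Algorithm 1: Tally with odd parameter $\ell$, on one coordinate.**
>
> **State:** $a\in\mathbb Z_{\ell q}$ and $c_1,\dots,c_{b-1}\in\mathbb Z_\ell$, all initially zero.
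>
> **On receiving a word $w$:** add $w$ to $a$, and add $\mathrm{bit}_t(w)$ to $c_t$ for $t=1,\dots,b-1$.
>
> **At the end:**
> 1. Set $c_0=a-\sum_{t=1}^{b-1}2^tc_t \bmod \ell$.
> 2. For $t=0,\dots,b-1$, let $e_t$ be the integer with $e_t\equiv c_t\pmod\ell$ and $|e_t|<\ell/2$.
> 3. Return $\frac1\ell\Big(\big(a-\sum_{t=0}^{b-1}2^te_t\big)\bmod\ell q\Big)$.

**Lemma 2.** *Take a list consisting of $\ell$ copies of each of the words $x_1,\dots,x_n$, and alter fewer than $\ell/2$ of its entries. On this list, in any order, Algorithm 1 returns $x_1+\dots+x_n\bmod q$. It has $(2\ell)^b$ states.*

**Theorem 3.** *For the repetition code with $r=2s+1\le P$, running Algorithm 1 with $\ell=r$ on every coordinate tolerates $s$ adversaries and has memory*
$$\mu=\log_2(4s+2).$$
*It performs $b$ modular additions per received word.*

**Corollary 4.** *Let $r=2s+1$ divide $P$, and let $P\ge r^2\log_2r$. The least memory $\mu^*$ over all allocations of type $(r,r)$, all encoders, and all one-pass decoders that tolerate $s$ adversaries satisfies*
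$$\lfloor\log_2(4s+2)\rfloor\le\mu^*\le\log_2(4s+2).$$
*If $s$ is a power of two, the two sides differ by less than $1/s$.*

**Remark 2.** The state of Tally lies in an abelian group, and every update is an addition. Words can be discarded as they arrive, and packets from different nodes may be interleaved. Trusted switches or intermediate servers can also tally disjoint sets of nodes and add their states, however those sets cut across the groups.

**Cyclic Code.** DRACO's cyclic code has the same redundancy and load as its repetition code. For memory, its allocation is as bad as any.

**Theorem 5.** *Let $r=2s+1$.*

1. *For the cyclic allocation with $P\ge4s+1$ and any encoders, every one-pass decoder that tolerates $s$ adversaries has $\mu\ge2s+1$. Even with long messages, $\mu\ge s+1$.*
2. *If $2^d\ge P$, then every allocation of type $(r,L)$ has encoders and a one-pass decoder that tolerate $s$ adversaries with $\mu=2s+1$.*

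Thus neither a better decoder nor a better encoder can give the cyclic allocation the memory of the repetition code.

**Trading Redundancy for Memory.** Now let $r=2s+\Delta$ with $\Delta\ge1$. Known codes use the excess to shorten messages by a factor $\Delta$ [YA18, CCW+21], and $r$ accumulators of that length occupy $r/\Delta$ buffers. The optimum is again logarithmic in this quantity.

**Theorem 6.** *Let $r=2s+\Delta\le P$ with $\Delta\ge1$.*

1. *For any allocation of type $(r,L)$ with $P\ge2L\log_2r$, even with long messages, tolerating $s$ adversaries requires $\mu\ge\lfloor\log_2(r/\Delta)\rfloor$.*
2. *For each $\eta\in(0,1]$ there is a constant $C_\eta$ such that, if $d\ge C_\eta P$, the repetition code has a one-pass decoder that tolerates $s$ adversaries with*
$$\mu\le(2+\eta)\log_2(r/\Delta)+C_\eta.$$

In particular, for large models, redundancy $r\ge 2.1s$ allows a number of buffers that is independent of $s$ and $P$. The decoder applies an error-correcting code across the coordinates, and lets each coded coordinate listen to a fixed sample of nodes. It is deterministic, and its samples are public. We obtain it by the probabilistic method and make no claim about its running time.

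**Real Arithmetic.** DRACO is formulated over the real and complex numbers, whereas Tally reads binary digits. Our last result shows that the digits are essential for schemes that treat coordinates separately.

Let each gradient and each message be one real number. A *real scheme with $m$ registers* is defined as in Definition 1, except that its states lie in $\mathbb R^m\times F$ for a finite set $F$, and its encoders and update maps are semialgebraic. This covers any bounded computation with arithmetic operations, roots and comparisons.

**Theorem 7.** *A real scheme that tolerates $s$ adversaries, and in which each node holds at most $L$ gradients, has*
$$m\ge\min\{\lceil P/L\rceil,\ 2s+1\},$$
*whatever its redundancy. If $L=2s+1$ divides $P$, the repetition code attains this bound.*

In this model, the better of the two direct methods from Section 1 is exactly optimal.

## 4 Memory Costs in Concrete Setups

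Table 1 evaluates our bounds. Its entries are computed from the theorems and are not measurements. The first three rows use the cluster size and numbers of adversaries from the main experiments of [CWCP18].

| $P$ | $s$ | Cyclic allocation, optimum | Repetition, direct methods | Repetition, Tally | Repetition, lower bound |
|--:|--:|--:|--:|--:|--:|
| 45 | 1 | 3 | 3 | 2.58 | 2 |
| 45 | 3 | 7 | 6 | 3.81 | 3 |
| 45 | 5 | 11 | 4 | 4.46 | 4 |
| 1,089 | 16 | 33 | 33 | 6.04 | 6 |
| 16,641 | 64 | 129 | 129 | 8.01 | 8 |

*Table 1: Buffers at redundancy $2s+1$, for large $d$.*

The third row has only four groups, and there one majority vote per group is already optimal. The advantage of Tally grows when both $s$ and the number of groups grow. Storing each of its counters in a whole number of bits rounds its entry up to the next integer.

## 5 Conclusion and Open Problems

Exact protection against $s$ adversaries multiplies the work of the compute nodes by $2s+1$. On large clusters, it multiplies the memory of the server by only $\log_2(4s+2)$, up to rounding. The repetition code attains this, while the cyclic allocation and coordinate-wise real arithmetic do not.

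Three questions remain. First, what is the fractional part of the optimal memory? For $s=1$ we know only that the optimum lies between $2$ and $\log_26$. Second, what is the leading constant in Theorem 6? Third, can a real scheme that mixes coordinates beat Theorem 7 at redundancy $2s+1$?

## A Proofs

### A.1 Proof of Theorem 1

We need two lemmas. Fix a decoder that tolerates $s$ adversaries. For a set $A$ of nodes, fix an order in which the nodes of $A$ arrive first. A *prefix* is a list $\mathbf y=(\mathbf y_j)_{j\in A}$ of messages. Its *distance* from $\mathbf G$ is the number of $j\in A$ with $\mathbf y_j\ne\mathbf z_j(\mathbf G)$.

**Lemma 8.** *Let $\mathbf G$ and $\mathbf G'$ differ in gradient $k$ and nowhere else. Let the prefixes $\mathbf y,\mathbf y'$ have distances $a,a'$ from $\mathbf G,\mathbf G'$, respectively. If*
$$a\le s,\qquad a'\le s,\qquad a+a'+|N(k)\setminus A|\le2s,$$
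*then $\mathbf y$ and $\mathbf y'$ lead to different states.*

*Proof.* Partition $N(k)\setminus A$ into sets $T,T'$ with $|T|\le s-a$ and $|T'|\le s-a'$. Continue both prefixes in the same way: each $j\in T$ sends $\mathbf z_j(\mathbf G')$, and every other $j\notin A$ sends $\mathbf z_j(\mathbf G)$.

The first run is an attack on $\mathbf G$ by at most $a+|T|\le s$ nodes. Nodes outside $N(k)$ have the same honest message under $\mathbf G$ and $\mathbf G'$. So the second run is an attack on $\mathbf G'$ by at most $a'+|T'|\le s$ nodes. The two sums differ, so the outputs must differ. Hence the states after the prefixes differ. ∎

We use the following notation. Given distinct indices $k_1,\dots,k_m$ and $x\in\Sigma^m$, let $\mathbf G(x)$ have $\mathbf g_{k_i}=x_i$ and all other gradients zero. Let $\mathbf y(x)$ be the honest prefix for $\mathbf G(x)$. If the prefixes $\mathbf y(x)$ lead to distinct states for distinct $x$, then $|\mathcal S|\ge|\Sigma|^m$, that is, $\mu\ge m$.

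**Lemma 9.** *Let $r=2s+1$ and $m\le\lfloor\log_2(4s+2)\rfloor$. If $N(k_1),\dots,N(k_m)$ are pairwise disjoint sets of size $r$, then $\mu\ge m$.*

*Proof.* Neither $4s+1$ nor $4s+2$ is a power of two, so $2^m\le4s$. We can therefore choose $A_i\subseteq N(k_i)$ with $|A_i|=2^{i-1}$. Let $A=\bigcup_iA_i$. The messages of $A_i$ in $\mathbf y(x)$ depend only on $x_i$.

Let $x\ne x'$, and let $i$ be the largest index at which they differ. If $i=1$, Lemma 8 applies to $\mathbf G(x)$ and $\mathbf G(x')$, with $a=a'=0$ and $|N(k_1)\setminus A|=2s$. If $i\ge2$, set
$$u=(x'_1,\dots,x'_{i-2},\,x_{i-1},\,x_i,\,x_{i+1},\dots,x_m),$$
$$u'=(x'_1,\dots,x'_{i-2},\,x_{i-1},\,x'_i,\,x_{i+1},\dots,x_m).$$
Then $\mathbf G(u)$ and $\mathbf G(u')$ differ exactly in gradient $k_i$.

The prefix $\mathbf y(x)$ is honest for $\mathbf G(u)$ outside $A_1\cup\dots\cup A_{i-2}$, so $a\le2^{i-2}-1$. The prefix $\mathbf y(x')$ is honest for $\mathbf G(u')$ outside $A_{i-1}$, so $a'\le2^{i-2}$. Both distances are at most $2^{m-2}\le s$, and
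$$a+a'+|N(k_i)\setminus A|\le(2^{i-1}-1)+(r-2^{i-1})=2s.$$
By Lemma 8, $\mathbf y(x)$ and $\mathbf y(x')$ lead to different states. ∎

We now prove the theorem. For part 1, let $m=\lfloor\log_2(2r)\rfloor$. Each set $N(k)$ meets $N(k')$ for at most $rL$ indices $k'$, including $k$ itself. Since $r\ge3$ is odd, $m-1<\log_2r$, and so $P>(m-1)rL$. Greedy selection therefore finds $m$ pairwise disjoint sets, and Lemma 9 applies.

For part 3, apply Lemma 9 to gradients from different blocks. Part 2 is the case $\Delta=1$ of Theorem 6(1), which is proved in Appendix A.5 from Lemma 8 alone. None of these arguments uses the length of the messages. ∎

### A.2 Proof of Lemma 2

Let $(z_j)$ be the unaltered list and $(y_j)$ the altered one. For $0\le t<b$, define the integer
$$E_t=\sum_j\big(\mathrm{bit}_t(y_j)-\mathrm{bit}_t(z_j)\big).$$
Each altered entry contributes $-1$, $0$ or $1$, so $|E_t|<\ell/2$.

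By construction, $c_t\equiv\sum_j\mathrm{bit}_t(y_j)\pmod\ell$ for $t\ge1$. The same holds for $t=0$, because $a\equiv\sum_t2^t\sum_j\mathrm{bit}_t(y_j)\pmod\ell$. Moreover, $\sum_j\mathrm{bit}_t(z_j)=\ell\sum_i\mathrm{bit}_t(x_i)$ is divisible by $\ell$. Thus $c_t\equiv E_t\pmod\ell$, and so $e_t=E_t$ for all $t$. It follows that
$$a-\sum_t2^te_t\equiv\sum_jy_j-\sum_j(y_j-z_j)=\ell\sum_ix_i\pmod{\ell q}.$$
Dividing by $\ell$ gives $\sum_ix_i\bmod q$. The number of states is $\ell q\cdot\ell^{b-1}=(2\ell)^b$. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

In each coordinate, the honest messages consist of $r$ copies of each block sum. At most $s<r/2$ of them are altered, so Lemma 2 gives correctness. There are $(2r)^{bd}$ states in total, so $\mu=\log_2(2r)$. Each word updates $a$ and $b-1$ counters. This proves Theorem 3.

The corollary follows from Theorem 3 and Theorem 1(1). If $s$ is a power of two, its two sides differ by $\log_2(1+\frac1{2s})<1/s$. ∎

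### A.4 Proof of Theorem 5

*Lower bound for messages in $\Sigma$.* We first claim that, for $j\in N(k)$ and any fixed values of the other gradients, the map $\mathbf g_k\mapsto\mathbf z_j$ is a bijection of $\Sigma$. If it were not injective, two inputs differing only in gradient $k$ would have honest messages that differ at no more than $2s$ nodes. Some list of messages would then be within $s$ changes of both, contradicting correctness. Since $\Sigma$ is finite, the claim follows.

Let $A=\{1,\dots,r\}=N(r)$. These nodes hold the gradients $1,\dots,2r-1$, with no wrap-around because $P\ge2r-1$. We show that any two distinct prefixes $\mathbf y,\mathbf y'\in\Sigma^r$ lead to different states.

Choose $j^*$ with $\mathbf y_{j^*}\ne\mathbf y'_{j^*}$, and partition $A\setminus\{j^*\}$ into sets $T,T'$ of size $s$. We construct $\mathbf G,\mathbf G'$, equal outside gradient $r$, such that
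$$\mathbf z_j(\mathbf G)=\mathbf y_j\ \text{ for } j\in T\cup\{j^*\},\qquad \mathbf z_j(\mathbf G')=\mathbf y'_j\ \text{ for } j\in T'\cup\{j^*\}.\tag{A.1}$$
Start with all gradients zero, and use the claim at each of the following steps.

1. Choose $\mathbf g_r$ and $\mathbf g'_r$ to satisfy the two conditions at $j^*$. They are distinct because $\mathbf y_{j^*}\ne\mathbf y'_{j^*}$.
2. For $j=j^*+1,\dots,r$ in turn, choose the common value of gradient $j+r-1$ to satisfy the one condition at $j$. Within $A$, only nodes $j,\dots,r$ hold this gradient, so earlier conditions are preserved.
3. For $j=j^*-1,\dots,1$ in turn, choose the common value of gradient $j$ to satisfy the one condition at $j$. Within $A$, only nodes $1,\dots,j$ hold it, so earlier conditions are again preserved.

By (A.1), the distances satisfy $a,a'\le s$. Also $N(r)\setminus A$ is empty. Lemma 8 now gives $|\mathcal S|\ge|\Sigma|^r$.

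*Lower bound for long messages.* Take $A=\{1,\dots,s+1\}$ and $k_i=i$ for $i\le s+1$. In $\mathbf y(x)$, the message of node $j$ depends only on $x_j,\dots,x_{s+1}$.

Let $i$ be the largest index at which $x$ and $x'$ differ, and let $u'$ be $x$ with $x_i$ replaced by $x'_i$. The prefix $\mathbf y(x)$ has distance $0$ from $\mathbf G(x)$. The prefix $\mathbf y(x')$ has distance at most $i-1\le s$ from $\mathbf G(u')$. Finally, $|N(i)\setminus A|=r-i$. These three numbers sum to at most $2s$, so Lemma 8 gives $\mu\ge s+1$.

*Upper bound.* We use the Reed–Solomon construction [HASH18, CWCP18, WHM26] over a ring suited to $b$-bit words. Let $R=\mathbb Z_q[X]/(f)$, where $f$ is monic of degree $d$ and irreducible modulo $2$. The additive group of $R$ is $\Sigma$. Since $2$ is nilpotent and $R/2R$ is a field, every element that is nonzero modulo $2$ is a unit. As $2^d\ge P$, there are $\alpha_1,\dots,\alpha_P\in R$ whose pairwise differences are units. Define
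$$\mathbf z_j=\sum_{k:\,j\in N(k)}\mathbf g_k\prod_{i\in N(k)\setminus\{j\}}(\alpha_j-\alpha_i)^{-1}.$$
The PS accumulates $S_t=\sum_j\alpha_j^t\mathbf y_j$ for $t=0,\dots,2s$. This takes $2s+1$ buffers.

Interpolate the polynomial $Y^t$ at the $2s+1$ points $\{\alpha_j:j\in N(k)\}$, and compare coefficients of $Y^{2s}$. Summing over $k$ shows that $\sum_j\alpha_j^t\mathbf z_j$ equals $0$ for $t<2s$, and equals $\sum_k\mathbf g_k$ for $t=2s$.

Suppose two runs end in the same state. Let $\mathbf w$ be the difference of their error vectors $(\mathbf y_j-\mathbf z_j)_j$. It has at most $2s$ nonzero entries, and $\sum_j\alpha_j^t\mathbf w_j=0$ for all $t<2s$. The Vandermonde determinant on its support is a unit, so $\mathbf w=0$. Equality of $S_{2s}$ then shows that the two runs have the same gradient sum. Hence the final state determines the sum. ∎

### A.5 Proof of Theorem 6

*Lower bound.* Let $m=\lfloor\log_2(r/\Delta)\rfloor$. We may assume $m\ge1$. Note that $2^{m-1}\Delta\le r/2$.

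We choose $k_1,\dots,k_m$ in turn. Let $U_i=\bigcup_{l<i}N(k_l)$. Then
$$\sum_{k=1}^P|N(k)\cap U_i|\le L|U_i|\le Lr\log_2r\le Pr/2.$$
So some $k_i$, necessarily distinct from the earlier indices, has $|N(k_i)\setminus U_i|\ge r/2$. Choose $A_i\subseteq N(k_i)\setminus U_i$ with $|A_i|=2^{i-1}\Delta$, and let $A=\bigcup_iA_i$. The messages of $A_l$ in $\mathbf y(x)$ depend only on $x_l,\dots,x_m$.

Let $i$ be the largest index at which $x$ and $x'$ differ, and let $u'$ be $x$ with $x_i$ replaced by $x'_i$. The prefix $\mathbf y(x)$ has distance $a=0$ from $\mathbf G(x)$. The prefix $\mathbf y(x')$ is honest for $\mathbf G(u')$ on $A_i\cup\dots\cup A_m$, so its distance satisfies
$$a'\le(2^{i-1}-1)\Delta\le r/2-\Delta\le s.$$
Moreover,
$$a'+|N(k_i)\setminus A|\le(2^{i-1}-1)\Delta+r-2^{i-1}\Delta=2s.$$
Lemma 8 gives $\mu\ge m$.

*Upper bound.* Put $\varepsilon=\Delta/r$, so that $s/r=(1-\varepsilon)/2$. Let $H$ be the binary entropy function, and fix $\delta\in(0,1/8)$ with $(1-H(4\delta))(1+\eta/4)>1$. Take $C_\eta$ large enough that $d\ge C_\eta P$ implies $d\ge4/\eta$ and $d\ge P/\delta^2$. Let $D=\lfloor(1+\eta/2)d\rfloor$, so that $D\ge(1+\eta/4)d$.

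We first choose a code across the coordinates, by the Gilbert–Varshamov argument. Over $\mathbb F_2$, a uniformly random $D\times d$ matrix maps a given nonzero vector to a vector of weight at most $4\delta D$ with probability at most $2^{-(1-H(4\delta))D}<2^{-d}$. So some matrix $\mathbf C$ does this to no nonzero vector.

Regard $\mathbf C$ as a $0/1$ matrix over $\mathbb Z_q$. Every nonzero $\mathbf x\in\Sigma$ has the form $2^t\mathbf x'$, where $t<b$ and $\mathbf x'$ has an odd entry. Then $\mathbf C\mathbf x$ is nonzero wherever $\mathbf C\mathbf x'$ is odd. Hence the images under $\mathbf C$ of distinct elements of $\Sigma$ differ in more than $4\delta D$ coordinates.

Next we choose the samples. Let $\ell$ be the least odd integer with $\ell\ge2/(\delta\varepsilon^2)$, so that $\ell\le4/(\delta\varepsilon^2)$. For each $c\in[D]$ and each group, draw $\ell$ nodes uniformly from that group, with replacement. All draws are independent.

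Fix a set $T$ of at most $s$ nodes. Let $X_c$ count the draws for $c$, over all groups, that land in $T$. Call $c$ *bad for $T$* if $X_c\ge\ell/2$. The variable $X_c$ is a sum of independent indicators with mean at most $\ell s/r=(1-\varepsilon)\ell/2$, so its variance is at most $\ell/2$. Chebyshev's inequality gives
$$\Pr[c\text{ is bad for }T]\le\frac{\ell/2}{(\varepsilon\ell/2)^2}\le\delta.$$
These events are independent over $c$. By Hoeffding's inequality, more than $2\delta D$ coordinates are bad for $T$ with probability at most $e^{-2\delta^2D}<2^{-P}$. We can therefore fix the draws so that every $T$ has at most $2\delta D$ bad coordinates. Like $\mathbf C$, the draws are a fixed part of the scheme.

The decoder keeps one copy of Algorithm 1, with parameter $\ell$, for each $c\in[D]$. When $\mathbf y_j$ arrives, it feeds the word $(\mathbf C\mathbf y_j)_c$ to copy $c$ once for each time $j$ was drawn for $c$.

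Let $T$ be the set of adversaries, and let $\mathbf x_1,\dots,\mathbf x_n$ be the block sums. Copy $c$ receives $\ell$ copies of each word $(\mathbf C\mathbf x_i)_c$, with at most $X_c$ entries altered. By Lemma 2, it returns $(\mathbf C\sum_k\mathbf g_k)_c$ unless $c$ is bad for $T$. At most $2\delta D$ of the outputs are wrong, so the nearest codeword determines $\sum_k\mathbf g_k$. The memory is
$$\frac Dd\log_2(2\ell)\le\Big(1+\frac\eta2\Big)\Big(2\log_2\frac r\Delta+\log_2\frac8\delta\Big).$$
Enlarging $C_\eta$ if necessary completes the proof. ∎

### A.6 Proof of Theorem 7

*Upper bound.* One Boyer–Moore vote per group uses $P/(2s+1)$ registers and finitely many counter values. Alternatively, for each $i\in[2s+1]$, let register $i$ sum the messages of the $i$th node of every group. At least $s+1$ of these registers end with the correct sum, so the PS returns their majority.

*Lower bound.* We use the following standard fact. It follows from the generic smoothness of semialgebraic maps [BCR98] and the constant rank theorem.

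**Fact.** *Let $U$ be a semialgebraic map on a nonempty semialgebraic $C^1$ manifold. There is a nonempty, relatively open, semialgebraic subset $V$ such that $U(V)$ is a semialgebraic $C^1$ manifold and $U:V\to U(V)$ is a $C^1$ submersion.*

Identify $F$ with a finite subset of $\mathbb R$, so that the state set is semialgebraic of dimension $m$. Suppose, for a contradiction, that $m\le2s$ and $mL<P$. Choose a nonempty open semialgebraic set $\Omega_0\subseteq\mathbb R^P$ on which every encoder $z_j$ is $C^1$, and each partial derivative $\partial z_j/\partial g_k$ is either identically zero or nowhere zero.

For an ordered list $A$ of distinct nodes, let $z_A$ map the gradients to the honest messages of $A$. Let $\Phi_A$ map any messages from $A$ to the resulting state. Call $A$ *good* if there are a semialgebraic $C^1$ manifold $M$ of states, a nonempty open semialgebraic $\Omega\subseteq\Omega_0$, and an open set $O\supseteq z_A(\Omega)$ in $\mathbb R^A$, such that

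1. $\Phi_A$ is $C^1$ on $O$ and maps $O$ into $M$, and
2. $\Psi_A=\Phi_A\circ z_A:\Omega\to M$ is a submersion.

Informally, small lies by the nodes of a good list produce only states that honest nodes could also have produced. The empty list is good, with $M$ a point. Let $A$ be a good list of maximum length, with associated $M$, $\Omega$ and $O$. Fix $\mathbf G\in\Omega$.

*Step 1: for every $j\notin A$, the vector $\nabla z_j(\mathbf G)$ lies in the row space of $D\Psi_A(\mathbf G)$.*

Suppose not. Then $(\Psi_A,z_j)$ is a submersion into $M\times\mathbb R$ on a small ball $\Omega_1\subseteq\Omega$ around $\mathbf G$. The image of $\Omega_1$ is an open semialgebraic subset of $M\times\mathbb R$. On this image, apply the Fact to the update map $U$ that is used when $j$ follows $A$, and obtain $V$. Put
$$M'=U(V),\qquad \Omega'=\Omega_1\cap(\Psi_A,z_j)^{-1}(V),$$
$$O'=\{(y,y_j)\in O\times\mathbb R:(\Phi_A(y),y_j)\in V\}.$$
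The set $\Omega'$ is nonempty, open and semialgebraic. The set $O'$ is open and contains the honest messages of every point of $\Omega'$. The new state map $U(\Phi_A(y),y_j)$ is $C^1$ from $O'$ into $M'$. On honest messages it is a composition of two submersions. So $A$ followed by $j$ is good, contradicting maximality.

*Step 2: some gradient has no local effect on the remaining messages.*

By Step 1, the vectors $\nabla z_j(\mathbf G)$ with $j\notin A$ span a space of dimension at most $\dim M\le m$. Choose a basis among them. Each basis vector has at most $L$ nonzero entries, and $mL<P$. So there is a coordinate $k$ in which all the vectors vanish.

By the choice of $\Omega_0$, we have $\partial z_j/\partial g_k=0$ throughout $\Omega_0$ for all $j\notin A$. Let $\mathbf G_\tau$ be $\mathbf G$ with $\tau$ added to $g_k$. For small $\tau$, every node outside $A$ has the same honest message under $\mathbf G$ and $\mathbf G_\tau$.

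*Step 3: the adversaries can hide this change from the PS.*

Let $y=z_A(\mathbf G)$. Since $\Psi_A$ is a submersion at $\mathbf G$, the map $\Phi_A:O\to M$ is a submersion at $y$. Choose a set $T\subseteq A$ of $\dim M\le2s$ nodes such that the partial derivatives $\partial\Phi_A/\partial y_j$ at $y$, for $j\in T$, form a basis of the tangent space of $M$. Partition $T$ into sets $T_1,T_2$ of size at most $s$.

In a chart of $M$ around $\Phi_A(y)$, consider the equation
$$\Phi_A(y+w_1)-\Phi_A\big(z_A(\mathbf G_\tau)+w_2\big)=0,$$
where $w_i$ is supported on $T_i$. It holds at $\tau=0$ and $w_1=w_2=0$, and there its derivative with respect to $(w_1,w_2)$ is invertible. By the implicit function theorem, it has a solution for every small $\tau\ne0$. (If $\dim M=0$, then $\Phi_A$ is locally constant and $w_1=w_2=0$ is a solution.)

Thus an attack on $\mathbf G$ by $T_1$ and an attack on $\mathbf G_\tau$ by $T_2$ lead to the same state after $A$. By Step 2, the remaining honest messages coincide. The two outputs are therefore equal, although the two sums differ by $\tau$. This contradiction shows that $m\ge2s+1$ or $m\ge\lceil P/L\rceil$. ∎
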